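# Sample Complexity of Anchor-Based Reinforcement Learning When Only the Optimal Q-Function Is Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor state-action pairs let a learner with a generative model ignore the size of a Markov decision process. If all features are convex combinations of $K$ anchor features and the transition kernel is linear in them, about $\frac{K}{(1-\gamma)^3\varepsilon^2}$ samples yield an $\varepsilon$-optimal policy. This paper determines what anchors achieve when only the optimal Q-function is linear. Estimating that function costs the same as before. The minimax cost of an $\varepsilon$-optimal policy, however, becomes $\frac{K}{(1-\gamma)^5\varepsilon^2}$ up to logarithmic factors, already with logarithmically many actions.

We then allow signed interpolation weights of $\ell_1$ norm at most $L$, and find a sharp threshold at $L=1/\gamma$. With unrestricted action sets, the sample complexity is nearly linear in $K$ below the threshold and exponential above it. With $A$ actions and fixed $\gamma^{-n}<L<\gamma^{-n-1}$, it is $\widetilde\Theta(KA^n/\varepsilon^2)$. Finally, an approximation error $\xi$ forces a loss of order $\xi/(1-\gamma)^2$ on every algorithm with subexponential sample size.

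## 1 Introduction

Reinforcement learning (RL) with a generative model is well understood for tabular Markov decision processes (MDPs). Let $H=1/(1-\gamma)$ be the effective horizon. Up to logarithmic factors, $|\mathcal S||\mathcal A|H^3/\varepsilon^2$ samples are necessary and sufficient both to estimate the optimal Q-function $Q^\star$ and to find an $\varepsilon$-optimal policy [AMK13, SWW+18, AKY20]. In large problems, some structure must replace the factor $|\mathcal S||\mathcal A|$.

One such structure is a set of $K$ *anchor* state-action pairs whose features interpolate all other features. Building on [YW19], Wang, Yan and Fan [WYF21] showed that model-based RL then needs only $\widetilde O(KH^3/\varepsilon^2)$ samples; see also [CY20]. Their guarantee rests on two hypotheses.

- **Dynamics.** The whole transition kernel is linear in the features.
- **Geometry.** The interpolation weights are nonnegative and sum to one.

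The second hypothesis can be checked from the features, while the first strongly restricts the unknown environment. Yet the algorithm samples only at the anchors, and needs the features only to interpolate values. The authors of [WYF21] propose linear value approximation as a next step, and identify signed weights as an obstacle to sharp bounds. Some geometric hypothesis must remain, because linearity of $Q^\star$ alone leaves the problem exponentially hard [WAS21]. This leads to our question:

> *If only $Q^\star$ is linear, how many samples does a near-optimal policy cost, and how far may the features leave the convex hull of the anchors?*

**Our contributions.** Let $L\ge1$ bound the $\ell_1$ norm of the interpolation weights, so that $L=1$ is the convex case.

- **The horizon exponent is five.** For convex anchors, the minimax sample complexity of an $\varepsilon$-optimal policy is
$$\widetilde\Theta\left(\frac{K}{(1-\gamma)^5\varepsilon^2}\right),$$
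even with $O(\log H)$ actions. Estimating $Q^\star$ in the same class is cheaper by a factor of $H^2$.
- **Extrapolation has a sharp threshold at $L=1/\gamma$.** Below it, the sample complexity is nearly linear in $K$ for any number of actions. Above it, $e^{\Omega(K)}$ samples can be necessary. The contraction condition of Tsitsiklis and Van Roy [TVR96] thus marks the boundary for all algorithms.
- **Each factor $1/\gamma$ in $L$ costs one factor of $A$.** For fixed $\gamma^{-n}<L<\gamma^{-n-1}$, the minimax sample complexity with $A$ actions is $\widetilde\Theta(KA^n/\varepsilon^2)$.
- **Misspecification costs $H^2$.** If $Q^\star$ is linear only up to error $\xi$, no algorithm with subexponential sample size can guarantee a loss of smaller order than $H^2\xi$.

The lower bounds are the main new results. They apply to adaptive algorithms that may query any state-action pair.

## 2 Problem formulation

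**Discounted infinite-horizon MDPs.** We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in[1/2,1)$, and write $\mathcal X=\mathcal S\times\mathcal A$. The reward $r:\mathcal X\to[0,1]$ is known. A query to the generative model at $x\in\mathcal X$ returns an independent draw from $P(\cdot\,|\,x)$.

**Value function and Q-function.** The value of a policy $\pi$ is $V^\pi(s)=\mathbb E^\pi[\sum_{t\ge0}\gamma^tr(s_t,a_t)\mid s_0=s]$. The optimal Q-function is the unique fixed point of
$$(\mathcal TQ)(x)=r(x)+\gamma\,\mathbb E_{s'\sim P(\cdot|x)}\max_aQ(s',a),$$
and $V^\star(s)=\max_aQ^\star(s,a)$. A policy is $\varepsilon$-optimal if $\|V^\star-V^\pi\|_\infty\le\varepsilon$.

**Anchors and linear Q-functions.** We express the features in the basis formed by the anchors.

**Assumption 1 (Anchors with extrapolation $L$).** The learner knows pairs $x_1,\dots,x_K$ and a map $\lambda:\mathcal X\to\mathbb R^K$ such that $\lambda(x_i)=e_i$ and, for every $x$,
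$$\sum_i\lambda_i(x)=1,\qquad\|\lambda(x)\|_1\le L.$$

The case $L=1$ is the anchor assumption of [WYF21]. General $L$ is the regularity condition of [YW19].

For $w\in\mathbb R^K$, put
$$Q_w(x)=\beta(x)+\lambda(x)^\top w,\qquad V_w(s)=\max_aQ_w(s,a).$$
The known offset is either $\beta=0$ or $\beta(x)=r(x)-\sum_i\lambda_i(x)r(x_i)$. All our results hold for both choices. In either case $Q_w(x_i)=w_i$ and $|\beta|\le1+L$.

**Definition 1 (Realizability).** The MDP is $\xi$-realizable if $\|Q^\star-Q_w\|_\infty\le\xi$ for some $w$. It is realizable if this holds with $\xi=0$.

**Example 1 (Linear transitions).** If $P(\cdot|x)=\sum_i\lambda_i(x)P(\cdot|x_i)$, the MDP is realizable with the second offset. This covers the model of [WYF21] and all tabular MDPs.

**Example 2 (Interpolation).** Suppose that $Q^\star$ is within $\xi$ of a piecewise linear function on a triangulation with $K$ vertices. Barycentric coordinates then give $L=1$ and $\xi$-realizability, whatever the rank of $P$.

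**Sample complexity.** Consider all realizable instances with at most $K$ anchors, extrapolation at most $L$, and at most $A$ actions. Let $\mathsf N(K,L,A,\varepsilon)$ be the smallest query budget with which some algorithm returns an $\varepsilon$-optimal policy with probability at least $2/3$ on each of them.

Our lower bounds hold even if the policy may depend on history and is judged only on average over a known initial distribution.

## 3 Model-based RL below the threshold

### 3.1 The algorithm

Assume that $\gamma L<1$, and write $H_L=1/(1-\gamma L)$. With $L=1$ and the second offset, the following is the algorithm of [WYF21].

**Algorithm 1 (Model-based RL at the anchors).**

1. Draw $N$ next states at each anchor $x_i$, and let $\widehat P_i$ be their empirical distribution.
2. Solve $\widehat w_i=r(x_i)+\gamma\widehat P_iV_{\widehat w}$ for $i\in[K]$.
3. Return $\widehat Q=Q_{\widehat w}$ and a policy $\widehat\pi$ that is greedy for it.

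The map in step 2 is a $\gamma L$-contraction, so the solution exists and is unique.

### 3.2 Main results

In this section, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Let $\gamma L<1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Suppose that the MDP is $\xi$-realizable with $\xi\le1/H_L$. If*
$$N\ge\frac{CHH_L^2\log(4K/\delta)}{\varepsilon^2},$$
*then with probability at least $1-\delta$,*
$$\|\widehat Q-Q^\star\|_\infty\le\varepsilon+3H_L\xi,\qquad\|V^\star-V^{\widehat\pi}\|_\infty\le2H\varepsilon+6HH_L\xi.$$

The policy bound loses a factor of $H$ against the estimation bound. Under linear transitions with convex anchors, a finer analysis removes this factor from the statistical error [CY20, WYF21]. Under realizability, no algorithm can remove it from either term.

**Theorem 2.** *Let $H\ge C$.*

*(a) If $K\ge C\log H$, $A\ge CH^2$ and $\varepsilon\le cH$, then*
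$$\mathsf N(K,1,A,\varepsilon)\ge\frac{cKH^5}{\varepsilon^2\log H}.$$

*(b) If $K\ge C\log^2H$, $A\ge C\log H$ and $\varepsilon\le cH/\log H$, then*
$$\mathsf N(K,1,A,\varepsilon)\ge\frac{cKH^5}{\varepsilon^2\log^4H}.$$

**Theorem 3.** *Let $K\ge C$ and $0<\xi\le c/H$. Suppose that an algorithm returns a $cH^2\xi$-optimal policy with probability at least $2/3$ on every $\xi$-realizable instance with $L=1$ and at most $K$ anchors. Then its query budget is at least $e^{cK}$.*

These theorems have three consequences.

- *Minimax-optimal sample complexity.* Fix $\nu\in[0,1)$ and let $L\le\gamma^{-\nu}$, so that $H_L\le H/(1-\nu)$. Theorem 1 with accuracy $\varepsilon/(2H)$ gives $\mathsf N=\widetilde O(KH^5/\varepsilon^2)$ for all $\varepsilon\in(0,H]$. By Theorem 2, adaptivity and queries away from the anchors can save only logarithmic factors.
- *Policies are harder than values.* For $\varepsilon\le1$, Theorem 1 estimates $Q^\star$ from $\widetilde O(KH^3/\varepsilon^2)$ samples, which matches the tabular lower bound [AMK13]. The two tasks therefore differ by $H^2$, up to logarithmic factors.
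- *Optimal dependence on misspecification.* Some policy that is greedy for a function $Q_w$ always has loss at most $2H\xi$. By Theorem 3, finding one can take exponentially many samples. The $H^2\xi$ term of Algorithm 1 has the best order available to a sample-efficient method.

## 4 Lookahead above the threshold

### 4.1 The algorithm

When $\gamma L\ge1$, the interpolated Bellman update need not contract. Contraction returns if we apply $\mathcal T$ several times between interpolations.

**Algorithm 2 (Lookahead at the anchors).** Start from $w_0=0$. For $t=0,\dots,T-1$:

1. Let $Q_t$ be $Q_{w_t}$ clipped to $[0,H]$.
2. Let $w_{t+1,i}$ be a fresh estimate of $(\mathcal T^{n+1}Q_t)(x_i)$, computed as in Lemma 2 of Appendix E.

Return a policy that is greedy for $Q_{w_T}$.

The innermost maximum over actions is computed from the features and needs no samples. Each of the other $n$ maxima multiplies the cost by $A$.

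### 4.2 Main results

**Theorem 4.** *Fix $\gamma$, $L$ and an integer $n\ge1$. There are $c,C>0$, depending only on these, for which the following hold.*

*(a) If $L<\gamma^{-n-1}$ and $\varepsilon\le1$, then Algorithm 2 gives*
$$\mathsf N(K,L,A,\varepsilon)\le\frac{CKA^n}{\varepsilon^2}\log^{4n+5}\frac{2KA}{\varepsilon}.$$

*(b) If $L>\gamma^{-n}$, $A\ge C$, $K\ge C\log^nA$ and $\varepsilon\le c$, then*
$$\mathsf N(K,L,A,\varepsilon)\ge\frac{cKA^n}{\varepsilon^2\log^nA}.$$

**Corollary 1 (Sharp threshold).** *Fix $\gamma$, $L$ and a sufficiently small $\varepsilon>0$. As $K\to\infty$,*
$$\sup_A\mathsf N(K,L,A,\varepsilon)=\begin{cases}O(K\log K),&L<1/\gamma,\\ e^{\Omega(K)},&L>1/\gamma.\end{cases}$$

The first case follows from Theorem 1. The second is Theorem 4(b) with $n=1$ and $A=\lfloor e^{K/C}\rfloor$.

- *The exact depth of search.* Whenever $\log L/\log(1/\gamma)$ is not an integer, the exponent of $A$ in the minimax sample complexity is its integer part.
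- *Convexity has little slack.* An excess $L-1$ slightly above $(1-\gamma)/\gamma$ already rules out polynomial guarantees that are independent of the number of actions.

**Comparison with [TVR96], [ZLKB19] and [WAS21].** The condition $\gamma L<1$ and approximation bounds of the form in Theorem 1 appear in [TVR96], for state values and known dynamics. Zanette et al. [ZLKB19] obtain polynomial sample complexity in finite-horizon problems when $L\le1+1/H$. Both works analyze particular algorithms. The exponential lower bound of [WAS21] applies to all algorithms, but imposes no anchor condition. Theorem 4 locates the transition between these results.

## 5 A glimpse of the technical approach

Each lower bound starts with a deterministic system and a family of candidate Q-functions $q_\theta$. We make $q_\theta$ optimal by hiding its Bellman defect in the bias of a slowly changing reward bit. A query then reveals information about $\theta$ only through this defect.

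- **A loss that recurs without revealing information.** The learner repeatedly guesses $\theta$. The value of a wrong guess depends on $\theta$, but the maximum over the next guess reproduces that dependence, so it cancels in the defect. This cancellation is due to [WAS21], and a variant appears in [WWK21]. In those constructions, values or survival probabilities decay geometrically. Ours is stationary, so an uncertainty of $\varepsilon/H$ in $Q^\star$ is paid for at every step.
- **Few actions.** We replace each guess by a walk on a hypercube with quadratic features, an idea from [WSG22]. A copying phase restores the quadratic potential, which lets the walk repeat indefinitely with bounded features.
- **Uninformative anchors.** For Theorem 4(b), the anchors must themselves reveal nothing. We pass the value of each anchor through $n$ partial guesses. Undoing the discount enlarges the features by $1/\gamma$ per guess, and a hashing construction makes the remaining enlargement arbitrarily small.

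The upper bounds adapt known tools. Theorem 1 applies the total variance argument of [AMK13] to the absolute interpolation weights. Theorem 4(a) combines sparse lookahead [KMN02] with multilevel Monte Carlo [Gil08], which has been applied to nested expectations in [SW23].

## 6 Additional related literature

Gordon [Gor95] proved that value iteration is stable under convex interpolation, and Winnicki et al. [WLLS21] studied how lookahead stabilizes linear approximation. Shariff and Szepesvári [SS20] gave a polynomial planner when $V^\star$ is nearly linear and the state features lie in the convex hull of a few core states. Their approximation term also has order $H^2\xi$.

For linear MDPs of dimension $d$ without anchors, $\widetilde O(d^2H^3/\varepsilon^2)$ samples suffice at small $\varepsilon$ [KKT+23]. Neither the exponent five nor the threshold occurs in that model. The misspecification lower bounds of [DKWY20, LSW20] concern amplification by the dimension, whereas Theorem 3 concerns amplification by the horizon.

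## 7 Discussion

When only $Q^\star$ is linear, convex anchors preserve the tabular rate for estimation, and policy learning costs a further $H^2$. Beyond $L=1/\gamma$, a search over actions becomes unavoidable. Three questions remain open.

- *Critical values.* Our bounds do not match at $L=\gamma^{-n}$ for $n\ge1$. They also do not determine the rate of growth as $L$ increases to $1/\gamma$.
- *A fixed number of actions.* Theorem 2 uses on the order of $\log H$ actions. The horizon exponent for two actions may be smaller.
- *Growing depth.* The constants in Theorem 4 are not optimized, and the theorem does not give a joint rate when $n$ grows.

## Appendix A: Notations

Absolute values, squares, square roots and inequalities of vectors are entrywise. For every policy, telescoping the Bellman equation gives
$$V^\star(s)-V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big)\,\Big|\,s_0=s\Big].\tag{A.1}$$
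In particular, a policy that is greedy for $Q$ is $2H\|Q-Q^\star\|_\infty$-optimal [SY94]. We write $w^\star=(Q^\star(x_i))_{i\le K}$.

## Appendix B: Analysis of model-based RL (Proof of Theorem 1)

Let $P_{\mathcal K}$ and $\widehat P$ have rows $P(\cdot|x_i)$ and $\widehat P_i$, and let $r_{\mathcal K}=(r(x_i))_i$. Note that $L<2\le H\le H_L$.

**Approximation error.** Let $\bar w$ solve $\bar w=r_{\mathcal K}+\gamma P_{\mathcal K}V_{\bar w}$, and put $\bar Q=Q_{\bar w}$ and $\bar V=V_{\bar w}$. The vector in Definition 1 is within $\xi$ of $w^\star$, so $\|Q_{w^\star}-Q^\star\|_\infty\le(1+L)\xi$. Also $\|\bar w-w^\star\|_\infty\le\gamma\|\bar Q-Q^\star\|_\infty$. Therefore
$$\|\bar Q-Q^\star\|_\infty\le\gamma L\|\bar Q-Q^\star\|_\infty+3\xi,$$
which gives
$$\|\bar Q-Q^\star\|_\infty\le3H_L\xi.\tag{B.1}$$
In particular, $\|\bar Q\|_\infty\le3H$.

**Error propagation.** Set $d=\widehat w-\bar w$, $D=\|d\|_\infty$ and $e=\gamma(\widehat P-P_{\mathcal K})\bar V$. Then
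$$d=e+\gamma\widehat P(V_{\widehat w}-\bar V),\qquad\|e\|_\infty\le2D.$$
Choose $a_s$ greedy for $\widehat Q$ if $V_{\widehat w}(s)\ge\bar V(s)$, and greedy for $\bar Q$ otherwise. With $\lambda_s=\lambda(s,a_s)$, we have
$$|V_{\widehat w}(s)-\bar V(s)|\le|\lambda_s|^\top|d|,\qquad|\bar V(s)-\lambda_s^\top\bar w|\le3+4D.\tag{B.2}$$
Let $W$ be the nonnegative matrix with rows $\gamma\sum_s\widehat P_i(s)|\lambda_s|^\top$. Its row sums are at most $\gamma L$. Hence $(I-W)^{-1}$ is nonnegative with row sums at most $H_L$, and
$$|d|\le(I-W)^{-1}|e|.\tag{B.3}$$

**Total variance.** Let $\sigma^2=\widehat P\bar V^2-(\widehat P\bar V)^2$. Both $\bar V(s)$ and $\lambda_s^\top\bar w$ are $O(H)$, so (B.2) and Cauchy–Schwarz give
$$\bar V(s)^2\le L|\lambda_s|^\top\bar w^2+CH(1+D).$$
Similarly, $\gamma\widehat P\bar V=\bar w-r_{\mathcal K}+e$, and both this vector and $\bar w$ are bounded by $3H$. Thus $(\gamma\widehat P\bar V)^2\ge\bar w^2-CH(1+D)\mathbf 1$. Since $\gamma L\le1$,
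$$\gamma^2\sigma^2\le(W-I)\bar w^2+CH(1+D)\mathbf 1.$$
Multiply by $(I-W)^{-1}$, discard the term $-\bar w^2$, and apply Cauchy–Schwarz in each row. This yields
$$\|(I-W)^{-1}\gamma\sigma\|_\infty\le CH_L\sqrt{H(1+D)}.\tag{B.4}$$

**Concentration.** We use the empirical Bernstein inequality [MP09, Theorem 4]. For $N\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $v$, it states that with probability at least $1-\delta$, the mean exceeds the sample mean by at most
$$\sqrt{\frac{2v\log(2/\delta)}N}+\frac{7\log(2/\delta)}{3(N-1)}.$$
The function $\bar V$ is deterministic. Apply the inequality after rescaling, with both signs and at all anchors. With $\ell=\log(4K/\delta)$ and probability at least $1-\delta$,
$$|e|\le C\gamma\sigma\sqrt{\ell/N}+(CH\ell/N)\mathbf 1.$$
By (B.3), (B.4) and the assumption on $N$,
$$D\le CH_L\sqrt{\frac{H\ell(1+D)}N}+\frac{CHH_L\ell}N\le\frac\varepsilon8\sqrt{1+D}+\frac\varepsilon8.$$
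Hence $D\le\varepsilon/2$ and $\|\widehat Q-\bar Q\|_\infty\le\varepsilon$. The theorem follows from (B.1) and (A.1). ∎

## Appendix C: A reduction for the lower bounds

A *template* consists of:

- a finite deterministic system, in which action $a$ at node $z$ leads to node $z\cdot a$;
- a finite parameter set $\Theta$ and scores $q_\theta(z,a)\in[-L,L]$;
- a finite family $\mathcal F=-\mathcal F$ of functions $\Theta\to[-1,1]$.

Nodes with fewer actions are padded with duplicate actions. Define
$$v_\theta(z)=\max_aq_\theta(z,a),\qquad u_\theta(z,a)=q_\theta(z,a)-\gamma v_\theta(z\cdot a).$$
We call $u_\theta$ the *defect*. We require three properties, with $\theta$ uniform on $\Theta$.

**(T1) Anchoring.** For every pair $x$, the function $\theta\mapsto q_\theta(x)$ is uniformly within $\zeta$ of an element of $L\operatorname{conv}\mathcal F$. Each $F\in\mathcal F$ has its own pair $x_F$ with $|q_\theta(x_F)-F(\theta)|\le\zeta$ for all $\theta$.

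**(T2) Small information.** $\operatorname{Var}_\theta(u_\theta(x))\le\iota$ for every pair $x$.

**(T3) Large loss.** There are a node $z_0$, an integer $t_0$ and a number $g>0$ such that every path of length $t_0$ from $z_0$ satisfies
$$\sum_{t<t_0}\gamma^t\big(v_\theta(z_t)-q_\theta(z_t,a_t)\big)\ge g\tag{C.1}$$
for at least nine tenths of the parameters $\theta$.

**Lemma 1.** *Suppose that (T1)–(T3) hold. Let $B\ge1$ be an integer and let $\varepsilon\le g/(240L)$. There is a family of $(10\varepsilon\zeta/g)$-realizable MDPs with common rewards and features, $2B|\mathcal F|$ anchors and extrapolation $L$, on which finding an $\varepsilon$-optimal policy with probability $2/3$ requires a budget of at least*
$$\frac B{10}\left(\frac{Hg^2}{15000\,\iota\,\varepsilon^2}-t_0\right).\tag{C.2}$$

**Proof.** Put $\Delta=10\varepsilon/g$ and $\eta=\Delta(1+\gamma)/\gamma\le3\Delta$. Since $|u_\theta|\le2L$, we have $|\eta u_\theta|\le1/4$.

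*The MDPs.* Take $B$ blocks with parameters $\theta^1,\dots,\theta^B\in\Theta$. A state is a triple $(b,z,y)$ with $b\in[B]$ and $y\in\{0,1\}$, and its reward is $y$. Action $a$ keeps $b$ and moves $z$ to $z\cdot a$. With probability $\gamma$ it keeps $y$. Otherwise it redraws $y$ from
$$\operatorname{Bernoulli}\big(\tfrac12+\eta u_{\theta^b}(z,a)\big).$$
Substitution in the Bellman equation, using $\gamma(1-\gamma)\eta/(1-\gamma^2)=\Delta$, verifies that
$$Q^\star\big((b,z,y),a\big)=\frac{y+\gamma/2}{1-\gamma^2}+\Delta q_{\theta^b}(z,a).\tag{C.3}$$

*The features.* The anchors are the copies of the pairs $x_F$, one for each $(b,y)$. For any other pair, let $L\sum_F\mu_FF$ be its approximation in (T1), where $\mu$ is a probability vector. Give the copy of $x_F$ with the same $(b,y)$ the weight
$$\frac{L+1}2\mu_F-\frac{L-1}2\mu_{-F}.$$
These weights sum to one, have $\ell_1$ norm at most $L$, and reproduce $L\sum_F\mu_FF$. They also reproduce the reward, so both choices of offset vanish. By (C.3), the MDP is $\Delta\zeta$-realizable.

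*Information in one transition.* Let $\bar u(x)$ be the average of $u_\theta(x)$ over $\Theta$. The Kullback–Leibler divergence is jointly convex, and $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(a'))\le(a-a')^2/(a'(1-a'))$. Hence the divergence of a transition that uses $\bar u$ from one that uses $u_\theta$ is at most
$$\frac{48\Delta^2}H\big(\bar u(x)-u_\theta(x)\big)^2.\tag{C.4}$$

*The testing argument.* Suppose that an algorithm with budget $M$ achieves, with probability $2/3$, average loss at most $\varepsilon$ over the states $(b,z_0,0)$. Draw $\theta^1,\dots,\theta^B$ and a block $b$ independently and uniformly. Run the algorithm, and then run its policy for $t_0$ steps from $(b,z_0,0)$.

Let $E$ be the event that the algorithm makes at most $10M/B$ queries in block $b$ and that the final path violates (C.1) for $\theta^b$. Given success, (A.1), (C.3) and Markov's inequality show that the path violates (C.1) with probability at least $9/10$. The query limit is exceeded with probability at most $1/10$. Thus
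$$\mathbb P(E)\ge\tfrac23\cdot\tfrac9{10}-\tfrac1{10}=\tfrac12.$$

Abort the experiment whenever the algorithm is about to exceed that limit. This does not change $E$. Let $\mathbb P_0$ be the law of the same experiment when block $b$ uses $\bar u$. Under $\mathbb P_0$, all queries and the final path are independent of $\theta^b$, so (T3) gives $\mathbb P_0(E)\le1/10$. The same independence, the chain rule, (C.4) and (T2) give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\left(\frac{10M}B+t_0\right)\frac{48\Delta^2\iota}H.$$
By Pinsker's inequality, the left side is at least $2(2/5)^2$. Rearranging proves (C.2). ∎

## Appendix D: Convex anchors (Proofs of Theorems 2 and 3)

Throughout this appendix, $L=1$.

### D.1 A stationary guessing game

Put $o(a,\theta)=\langle a,\theta\rangle/m$ on $\{\pm1\}^m$. For any prescribed size up to $e^{m/400}$, there is a set $\Theta$ of that size whose distinct elements satisfy $|o(a,\theta)|\le1/10$. Indeed, by Hoeffding's inequality a random pair fails with probability at most $2e^{-m/200}$, and a union bound applies.

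Let $\mathcal F=\{\pm1,\pm\theta_1,\dots,\pm\theta_m\}$ and $o_0(z,a)=o(z,a)\mathbb 1\{z\ne a\}$. The nodes and the actions are the elements of $\Theta$, with $z\cdot a=a$. Define
$$q_\theta(z,a)=\tfrac12\big(o(a,\theta)+\gamma^{-1}o_0(z,a)\big).$$
As a function of $\theta$, this lies in $\operatorname{conv}\mathcal F$.

The action $a=\theta$ scores at least $2/5$, and every other action scores at most $3/20$. Therefore
$$v_\theta(z)=\tfrac12\big(1+\gamma^{-1}o_0(z,\theta)\big),$$
and every wrong action has gap at least $1/4$. The defect is
$$u_\theta(z,a)=\tfrac12\big(\gamma^{-1}o_0(z,a)-\gamma\big)+\tfrac12\mathbb 1\{a=\theta\}.$$
Its variance is at most $1/|\Theta|$.

Take $t_0=\lceil H\rceil$, so that $\sum_{t<t_0}\gamma^t\ge H/2$. On any path, at most one action receives more than half of this discounted weight. If $|\Theta|\ge10$, then (T3) holds from any node with $g=H/16$.

### D.2 Proof of Theorem 2(a)

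For each $F\in\mathcal F$, add a node at which every action is a self-loop with score $F(\theta)$. This supplies $x_F$, and its defect is $F(\theta)/H$.

Choose $|\Theta|=\lceil10H^2\rceil$ and $m=\lceil400\log|\Theta|\rceil$. Then (T1)–(T3) hold with $\zeta=0$ and $\iota=H^{-2}$. Apply Lemma 1 with $B=\lfloor K/(4m+4)\rfloor$. For $\varepsilon\le cH$, the first term inside (C.2) has order $H^5/\varepsilon^2$ and is at least $2t_0$. ∎

### D.3 Proof of Theorem 3

Use the same game with different anchor nodes. At the node for $F$, each action $a\in\Theta$ is a self-loop with score
$$F(\theta)-\frac{1+F(\theta)}H\,\mathbb 1\{a\ne\theta\}.$$
This lies in $[-1,1]$ and is within $\zeta=2/H$ of $F(\theta)$. Let any one of these pairs be $x_F$. The maximum score is $F(\theta)$, so the defect is
$$-\frac1H+\frac{1+F(\theta)}H\,\mathbb 1\{a=\theta\}.$$
Thus (T2) holds with $\iota=1/|\Theta|$.

Take $B=1$, $m=\lfloor K/4\rfloor-1$, $|\Theta|=\lfloor e^{m/400}\rfloor$ and $\varepsilon=H^2\xi/320$. If $\xi\le1/(12H)$, then $\varepsilon\le g/240$. Lemma 1 produces $\xi$-realizable instances, and (C.2) is at least $|\Theta|/2$. ∎

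### D.4 Proof of Theorem 2(b)

Let $p=\lceil2\log_2H\rceil$. For large $H$ we have $H\ge6p$, and hence $\gamma^{3p}\ge1/2$.

Take $\Theta=\{\pm1\}^p$. Let $\mathcal F$ consist of the monomials of degree at most two and their negatives, so that $|\mathcal F|\le4p^2$. Add self-loop anchors as in D.2. Write $d(\cdot,\cdot)$ for Hamming distance.

The rest of the system runs in cycles of $3p$ steps. We assign a potential $U(\theta)$ to each configuration.

**Walking.** After $t\le2p$ steps of a cycle, the configuration holds a vector $w\in\Theta$, and
$$U(\theta)=\big(3p-t-d(w,\theta)\big)^2.$$
For $t<2p$ there are $p$ actions, each of which flips one coordinate of $w$. A flip towards $\theta$ preserves $U$. A flip away from $\theta$ lowers the quantity being squared by two and leaves it nonnegative. Therefore the largest potential after one step equals the current potential, unless $w=\theta$.

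**Copying.** In the last $p$ steps, $w$ is frozen and the actions choose bits $w'_1,\dots,w'_p$ in order. After $j$ choices, let $e_j$ count the indices $i\le j$ with $w'_i\ne\theta_i$, and put
$$\theta^{[j]}=(w'_1,\dots,w'_j,\theta_{j+1},\dots,\theta_p),$$
$$U(\theta)=\big(p-d(w,\theta^{[j]})\big)^2+\gamma^{3p}\big[(3p-e_j)^2-9p^2\big].$$
At $j=0$ this agrees with the walking potential.

A correct bit preserves $U$. A wrong bit raises the first term by at most $2p$ and lowers the second by at least $4p\gamma^{3p}\ge2p$. So the largest next potential always equals the current one.

After the last bit, a new cycle starts from $w'$. The potential just before this reset equals
$$(\text{a term independent of }\theta)+\gamma^{3p}\big(3p-d(w',\theta)\big)^2.\tag{D.1}$$

**Scores.** For an action taken at position $t\in\{0,\dots,3p-1\}$ of a cycle, let $U'$ be the resulting potential before any reset. Set
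$$q_\theta=\frac{\gamma^{-t}U'(\theta)}{60p^2}.$$
Every potential is a polynomial of degree at most two in $\theta$. Its absolute coefficients sum to at most $(2p)^2+(4p)^2+9p^2=29p^2$. Since $\gamma^{-t}\le2$, (T1) holds with $\zeta=0$.

**Information.** By the two identities for the largest next potential and by (D.1), the defect of each pair is constant in $\theta$ with at most one exception. The exception occurs when the successor is a walking node that holds $w=\theta$. Since $|u_\theta|\le2$, the variance is at most $16\cdot2^{-p}$. Including the anchors, (T2) holds with $\iota=16/H^2$.

**Loss.** Start at the beginning of a cycle and take $t_0=3p\lfloor H/(3p)\rfloor$. A path visits at most $H\le|\Theta|/10$ walking vectors. Fix any $\theta$ other than these. In a cycle that begins at time $T\le H$, the discounted gaps of the walking phase telescope to at least
$$\gamma^T\,\frac{(2p)^2-p^2}{60p^2}\ge\frac1{80}.$$
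There are at least $H/(6p)$ cycles, so (T3) holds with $g=H/(480p)$.

Lemma 1 with $B=\lfloor K/(8p^2)\rfloor$ now gives the bound $cKH^5/(p^4\varepsilon^2)$ for $\varepsilon\le cH/p$. ∎

## Appendix E: Analysis above the threshold (Proof of Theorem 4)

### E.1 The lower bound

**A low-dimensional equality test.** Set
$$\tau=\min\Big\{\frac\gamma2,\ 1-\frac{\gamma^{-n}}L\Big\},\qquad L_0=\frac{\gamma^{-n}}{1-\tau}\le L,\qquad R=\lfloor A/n\rfloor,\qquad\Theta=[R]^n.$$
Let $J=\lceil4/\tau\rceil$ and $m=\lceil16\tau^{-2}\log R\rceil$. There are maps $h_1,\dots,h_m:[R]\to[J]$ such that any two distinct symbols collide under at most a fraction $\tau/2$ of them. Indeed, for random maps a given pair fails with probability at most $e^{-m\tau^2/8}\le R^{-2}$.

Define
$$\kappa(a,a')=\frac\tau2+\Big(1-\frac\tau2\Big)\frac1m\sum_{l=1}^m\mathbb 1\{h_l(a)=h_l(a')\}.$$
Then $\kappa(a,a)=1$, and $\kappa(a,a')\in[\tau/2,\tau]$ for $a\ne a'$. Consequently,
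$$\kappa(a,a')\,\kappa(a',a'')\le\kappa(a,a'').\tag{E.1}$$
This is an equality if $a'\in\{a,a''\}$. Otherwise its left side is at most $\tau^2\le\tau/2$.

A *test* is a function $\mathbb 1\{h_l(\cdot)=v\}$ on $[R]$. Let $\mathcal F$ contain every $\{\pm1\}$-valued function of the outcomes of $n$ tests, one applied to each coordinate of $\theta$. Then
$$|\mathcal F|\le2^{2^n}(mJ)^n\le C\log^nA.$$
Every $[-1,1]$-valued function of such $n$ outcomes lies in $\operatorname{conv}\mathcal F$.

**The trees.** For each $F\in\mathcal F$, build a tree of pairs of depth $k_\star=n+\lceil\log_2|\Theta|\rceil$. Each pair of depth $k<k_\star$ leads to its own node, whose pairs are its children. Each pair carries a potential $U(\theta)$.

- The root node has the single pair $x_F$, of depth zero. Its potential is
$$U_F=\tau+(1-\tau)(1+F)/2\in[\tau,1].$$
- At depths $k=1,\dots,n$, the action is a symbol $a_k\in[R]$. The potential is
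$$U(\theta)=U_F(a_1,\dots,a_k,\theta_{k+1},\dots,\theta_n)\prod_{j\le k}\kappa(a_j,\theta_j).$$
- From depth $n$ on, the potential has the form $\rho\prod_j\kappa(a_j,\theta_j)$, with a *center* $(a_1,\dots,a_n)$. The children correspond to choices $(j,a')$ with $a'\ne a_j$. Such a choice multiplies $\rho$ by $\kappa(a_j,a')$ and then replaces $a_j$ by $a'$.

Pairs of depth $k_\star$ lead to an absorbing node with score zero. Every node has at most $nR\le A$ actions.

For every pair of depth $k<k_\star$, we claim that
$$\max_{\text{children}}U'(\theta)=U(\theta),\quad\text{unless }k\ge n\text{ and }\theta\text{ is the center}.\tag{E.2}$$
For $k<n$, the choice $a_{k+1}=\theta_{k+1}$ preserves the potential. Any other choice introduces a factor of at most $\tau$, while it multiplies the value of $U_F$ by at most $1/\tau$.

For $k\ge n$, (E.1) shows that no child has a larger potential. If $\theta_j\ne a_j$ for some $j$, the child $(j,\theta_j)$ attains equality. This proves (E.2).

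**Anchoring.** Give the root pair the score $F$, and give a pair of depth $k\ge1$ the score
$$q_\theta=L_0\big(2\gamma^{n-k}U(\theta)-1\big).$$
Expand the averages that define $\kappa$. This writes $U$ as an average of functions of one test per coordinate, each with values in $[0,\tau^{(k-n)_+}]$. Since $\gamma^{n-k}\tau^{(k-n)_+}\le1$, the score lies in $L_0\operatorname{conv}\mathcal F\subseteq L\operatorname{conv}\mathcal F$. Thus (T1) holds with $\zeta=0$.

**Information.** At every depth, including zero,
$$q_\theta=\frac{2\gamma^{-k}}{1-\tau}\,U(\theta)+c_k,\tag{E.3}$$
where $c_k$ depends only on the depth. By (E.2), the defect at depth $k<k_\star$ is constant except at one value of $\theta$ at most. At depth $k_\star$, it ranges over an interval of length at most $2L(\tau/\gamma)^{k_\star-n}\le2L/|\Theta|$. Hence (T2) holds with $\iota=16L^2/|\Theta|$.

**Loss.** Start at the root for $F\equiv1$, and take $t_0=k_\star+1$. A path meets at most $k_\star$ centers, which is at most $|\Theta|/10$ for large $A$. For every other $\theta$, (E.2) and (E.3) show that the discounted gaps telescope to
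$$\frac2{1-\tau}\big(1-U_{\rm last}(\theta)\big)\ge2,$$
because $U_{\rm last}\le\tau$. So (T3) holds with $g=2$.

Apply Lemma 1 with $B=\lfloor K/(2|\mathcal F|)\rfloor$. Since $|\Theta|=R^n$ and $t_0=O(\log A)$, this proves Theorem 4(b). ∎

### E.2 The upper bound

**Lemma 2.** *Let $Q:\mathcal X\to[0,H]$ be known. Let $p\ge\max\{2,\log A\}$, $k\ge1$ and $\alpha\in(0,1]$. For each $x$, one can estimate $(\mathcal T^kQ)(x)$ with $L^p$ error at most $\alpha H$ using at most*
$$C_kA^{k-1}\alpha^{-2}\big(p\log^3(2/\alpha)\big)^k$$
*queries, where $C_k$ depends only on $k$.*

**Proof.** We use induction on $k$, and write $M_k(\alpha)$ for the cost. At depth zero the value is known, so $M_0=0$.

Put $V(s)=\max_a(\mathcal T^{k-1}Q)(s,a)$ and $Y_0(s)=0$. For $l\ge1$, let $Y_l(s)$ be the maximum over actions of the depth-$(k-1)$ estimates with accuracy $2^{-l}$. Since $A^{1/p}\le e$,
$$\|Y_l(s)-V(s)\|_{L^p}\le3\cdot2^{-l}H\qquad\text{for all }l\ge0.$$

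Let $l_\star=\lceil\log_2(6/\alpha)\rceil$. For each $1\le l\le l_\star$, average $N_l=\lceil Cp\,l_\star^24^{-l}\alpha^{-2}\rceil$ independent copies of
$$Y_l(s')-Y_{l-1}(s'),\qquad s'\sim P(\cdot|x).$$
Output $r(x)$ plus $\gamma$ times the sum of these averages.

The expectations telescope, so the bias is at most $3\cdot2^{-l_\star}H\le\alpha H/2$. Each copy at level $l$ has $L^p$ norm at most $9\cdot2^{-l}H$. By the Marcinkiewicz–Zygmund inequality, an average of $N$ centered i.i.d. variables has $L^p$ norm at most $C\sqrt{p/N}$ times that of one variable. Each level therefore contributes an error of at most $\alpha H/(2l_\star)$, which gives the required accuracy.

Since $2^{-l_\star}\ge\alpha/12$, rounding $N_l$ costs only a constant factor. Thus
$$M_k(\alpha)\le Cp\,l_\star^3\,\alpha^{-2}\Big(1+A\max_{1\le l\le l_\star}4^{-l}M_{k-1}(2^{-l})\Big),$$
which closes the induction. ∎

**Proof of Theorem 4(a).** Let $\rho=\gamma^{n+1}L<1$, and choose
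$$\alpha=\frac{(1-\rho)\varepsilon}{8LH^2},\qquad T=\Big\lceil\frac{\log(1/\alpha)}{1-\rho}\Big\rceil,\qquad p=\max\{2,\log(3KAT)\}.$$
Apply Markov's inequality to the $p$-th moment of each estimate, conditionally on the past. By a union bound, all $KT$ estimates in Algorithm 2 have error at most $e\alpha H$ with probability at least $2/3$.

Realizability gives $Q^\star=Q_{w^\star}$, and clipping cannot increase the distance to $Q^\star$. On the event above,
$$\|w_{t+1}-w^\star\|_\infty\le\rho\|w_t-w^\star\|_\infty+e\alpha H.$$
Hence $\|w_T-w^\star\|_\infty\le4\alpha H/(1-\rho)$. By (A.1), the greedy policy has loss at most $8LH^2\alpha/(1-\rho)=\varepsilon$. Multiplying the cost in Lemma 2, with $k=n+1$, by $KT$ gives the stated bound. ∎
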